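# Sharp limits on minimum-cost excitation for single module data-informativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a set of external signals is informative for one module of a structured linear system can be decided with a disconnecting set in the graph of the input network. Different disconnecting sets lead to different experiments. We determine how well this choice can be made in polynomial time, for generic network dynamics and model sets of unrestricted order. Suppose that exciting a node costs between $1$ and $\rho$. An experiment with the fewest signals follows from maximum flow computations, and costs at most $\rho$ times the optimum. Unless P = NP, this cost-blind design has the best possible guarantee: for every fixed $\rho>1$, approximation within $\rho-\varepsilon$ is NP-hard. For networks with $L$ nodes and $\rho=\lceil L^\gamma\rceil$, $0<\gamma<1/30$, approximation within $\rho^{1-\varepsilon}$ is NP-hard. If some nodes cannot be excited, the least number of signals is NP-hard to approximate within $L^\gamma$. These bounds hold already for acyclic two-layer input networks with noise on the output only. In contrast, a greedy algorithm finds the cheapest experiment that is informative for all modules entering the output.

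## 1 Introduction

Identification in a dynamic network starts with a decision on where to excite. In the prediction error framework of [2,3], the requirements on the external signals are rank conditions on transfer matrices. For generic dynamics these ranks are numbers of vertex disjoint paths [4,5]. This has led to graph-based allocation of signals for a full network [7] and for selected modules [6,8]. Informativity for given model orders is studied in [11], and more general network configurations are treated in [10].

Van den Hof, Shi, Fonken, Ramaswamy, Hjalmarsson and Dankers [1] showed that a single target module can be estimated consistently without persistently exciting all predictor inputs. It suffices to excite the input of the target and a set that disconnects it from the other parametrized inputs. A signal may be used for this purpose only if it does not bypass that set. In their Remark 3 they observe that a minimum disconnecting set need not give the fewest added signals, and they leave its selection open. The selection matters most when nodes differ in accessibility. It may then pay to excite a large disconnecting set from cheap upstream nodes.

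Related hardness results are of two kinds. Finding a smallest dependent set of columns in a generic sparse matrix is NP-hard [12,13], but this leaves room for good approximations. For matrices with prescribed numerical entries, sparse solution and actuator selection problems are hard to approximate within $2^{\log^{1-\varepsilon}L}$, under quasi-polynomial time assumptions [14,15]. (To the author's recollection, polynomial factors were announced by OpenAI in 2026 for the related nearest codeword and closest vector problems.) Reductions of the second kind rely on exact numerical cancellations, which a generic network does not have. We know of no earlier inapproximability result for the generic single module problem.

This paper asks how far an efficient choice of disconnecting set can improve on the design that ignores the costs. For a fixed cost ratio, the worst-case guarantee cannot be improved at all unless P = NP (Theorem 4). For a cost ratio that grows as a small power of the network size, its exponent cannot be improved (Theorem 6). The latter result gives polynomial inapproximability when nodes are inaccessible (Corollary 7). It is the main technical contribution, and is proved by a direct, deterministic reduction from 3-SAT.

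After an example in Section 2, the setup is given in Section 3 and the cost-blind design in Section 4. Section 5 contains the lower bounds, and Section 6 their consequences for dynamic networks. The longer proofs are in the Appendix.

## 2 A motivating example

Consider an output that depends through unknown modules on four inputs $i,d_1,d_2,d_3$. The target is the module with input $i$. Three further nodes $f_1,f_2,f_3$ have no module to the output. The links among these seven nodes are
$$i\to d_1,d_2,\qquad f_1\to d_1,d_3,\qquad f_2\to d_2,d_3,\qquad f_3\to d_3 .$$
Exciting a $d$-node costs $\rho$, and exciting any other node costs $1$.

The minimum disconnecting set is $\{d_1,d_2\}$. It leads to signals on $i,d_1,d_2$, at cost $1+2\rho$. Signals on $f_1$ and $f_2$ cannot be used with this set, because they bypass it and reach $d_3$. They become usable if $d_3$ is added to the set. Signals on $i,f_1,f_2,f_3$ are then informative, at cost $4$.

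So a cheap signal can force extra nodes into the disconnecting set, and several cheap signals can share this overhead. This sharing is the source of all lower bounds below.

## 3 The modeling setup

We use the open-loop setting of [1, Section 5.2], with one output:
$$y_j(t)=\sum_{k=1}^L G^0_{jk}(q)u_k(t)+H^0(q)e(t),\qquad u(t)=P(q)u(t)+Q_{\mathcal S}\,x(t). \tag{1}$$
The noise $e$ is white, and $H^0$ is monic, stable and stably invertible. The matrix $P$ is hollow, proper and stable, and $F:=(I-P)^{-1}$ is proper and stable. The matrix $Q_{\mathcal S}$ consists of the columns of the identity that are indexed by the set $\mathcal S$ of excited nodes. The signals in $x$ are persistently exciting, mutually independent and independent of $e$.

The modules $G_{jk}$ with $k\in\mathcal N$ are unknown, and the others are known or zero. The target is $G_{ji}$, with $i\in\mathcal N$. The unknown modules and the noise model are parametrized independently, as stable rational functions of unrestricted order. The data are *informative for $G_{ji}$* if every minimizer of the asymptotic prediction error criterion has $G_{ji}=G^0_{ji}$.

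The graph of the input network has nodes $1,\dots,L$ and a link $k\to l$ whenever $P_{lk}\ne0$. A set $\mathcal D$ *disconnects* $\mathcal S$ from $\mathcal B$ if every path from $\mathcal S$ to $\mathcal B$ meets $\mathcal D$. We write $b(\mathcal S,\mathcal B)$ for the maximum number of vertex disjoint paths from $\mathcal S$ to $\mathcal B$. Paths of length zero are allowed. For almost all link dynamics,
$$\operatorname{rank}F_{\mathcal B\mathcal S}=b(\mathcal S,\mathcal B)\quad\text{for all }\mathcal B,\mathcal S, \tag{2}$$
where the rank is over the rational functions [4,5]. We call $P$ *generic* if (2) holds. We call $\mathcal S$ *informative* if the data are informative for $G_{ji}$ for generic $P$.

**Definition 1.** Let signals be present on a node set $\mathcal X$, and let adding a signal on node $k$ cost $c_k\in[1,\rho]$. An *allocation* is a node set $\mathcal R$ such that $\mathcal X\cup\mathcal R$ is informative. The minimum of $\sum_{k\in\mathcal R}c_k$ over all allocations is denoted by $J^*$. □

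We say that $J^*$ is *NP-hard to approximate within $\kappa$* if it is NP-hard to distinguish $J^*\le J$ from $J^*>\kappa J$, for a given instance and number $J$. Unless P = NP, no polynomial-time algorithm then always returns an allocation of cost at most $\kappa J^*$.

## 4 Path-based conditions and the least number of signals

Let $\mathcal O$ consist of $i$ and its out-neighbours.

**Proposition 1.** *For the setup of Section 3, the following are equivalent.*

- *(a) $\mathcal S$ is informative.*
- *(b) $b(\mathcal S,\mathcal N)=b(\mathcal S,\mathcal N\setminus\{i\})+1$.*
- *(c) Some set $\mathcal D\not\ni i$ disconnects $\mathcal S\cup\{i\}$ from $\mathcal N\setminus\{i\}$, and there are $|\mathcal D|+1$ vertex disjoint paths from $\mathcal S$ to $\mathcal D\cup\{i\}$.*
- *(d) $b(\mathcal S\cup\mathcal O,\mathcal N)=b(\mathcal S,\mathcal N)$.*

**Proof.** See Appendix A. □

Conditions (b) and (c) are the identifiability conditions of Shi, Cheng and Van den Hof [6]. The condition in [1, Corollary 6] first discards the signals that bypass $\mathcal D$, so it requires (c) for a subset of $\mathcal S$. Adding signals preserves (a), and therefore that condition is also equivalent to (a).

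**Proposition 2.** *Every allocation has at least*
$$\beta:=b(\mathcal X\cup\mathcal O,\mathcal N)-b(\mathcal X,\mathcal N)$$
*nodes. An allocation $\mathcal R\subseteq\mathcal O$ with exactly $\beta$ nodes is found by $|\mathcal O|+1$ maximum flow computations. Its cost is at most $\rho J^*$.*

**Proof.** For any allocation $\mathcal R$, condition (d) gives
$$b(\mathcal X\cup\mathcal O,\mathcal N)\le b(\mathcal X\cup\mathcal R\cup\mathcal O,\mathcal N)=b(\mathcal X\cup\mathcal R,\mathcal N)\le b(\mathcal X,\mathcal N)+|\mathcal R|.$$
Conversely, start from $\mathcal X$, go through $\mathcal O$, and add a node whenever it increases $b(\cdot,\mathcal N)$. By (2) this function is the rank of a set of columns. So exactly $\beta$ nodes are added, and the result satisfies (d). Its cost is at most $\rho\beta\le\rho J^*$. □

We call this the *cost-blind design*. It is a short consequence of known ideas. Excitation of $\mathcal O$ is used in [8], and allocation in the presence of existing signals is treated in [6].

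**Remark 1.** Insisting on a minimum disconnecting set can lose a factor $L/2$. Let $i$ link to $f_1,\dots,f_k$, and let each of these link to $d_1,\dots,d_{k+1}$. Take $\mathcal X=\{d_1,\dots,d_{k+1}\}$ and $\mathcal N=\mathcal X\cup\{i\}$. The minimum disconnecting set $\{f_1,\dots,f_k\}$ requires $k+1$ added signals, whereas $\beta=1$.

## 5 Lower bounds for unequal costs

### 5.1 Two-layer networks

**Definition 2.** In a *two-layer network* all links run from a first layer to a second layer. Node $i$ is in the first layer, and $\mathcal N$ consists of $i$ and the second layer. No signals are present, so $\mathcal X=\emptyset$. First-layer nodes cost $1$ and second-layer nodes cost $\rho$.

A *cover* is a set $\mathcal D$ of second-layer nodes that contains all out-neighbours of $i$, together with an injective map $\sigma$ from $\mathcal D$ to the nodes other than $i$. For each $d\in\mathcal D$ one of the following must hold:

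- $\sigma(d)=d$, in which case $d$ is called *direct*;
- $\sigma(d)$ has a link to $d$, and all out-neighbours of $\sigma(d)$ are in $\mathcal D$. □

**Lemma 3.** *In a two-layer network, $\mathcal S$ is informative if and only if it contains $\{i\}\cup\sigma(\mathcal D)$ for some cover. Hence $J^*$ is the minimum over all covers of*
$$1+|\mathcal D|+(\rho-1)\cdot\#\{\text{direct nodes}\}. \tag{3}$$

**Proof.** For a cover, the set $\{i\}\cup\sigma(\mathcal D)$ satisfies (c) with disconnecting set $\mathcal D$.

Conversely, let $\mathcal S$ satisfy (c) with a set $\mathcal D_0$, and fix the corresponding paths. Let $\mathcal D$ be the second-layer part of $\mathcal D_0$, and let $\sigma(d)$ be the start of the path that ends in $d$. The path that ends in $i$ has length zero, so $i\in\mathcal S$ and $\sigma(d)\ne i$. A first-layer node $\sigma(d)$ is not in $\mathcal D_0$, because every node of $\mathcal D_0$ is the end of its own path. Since $\mathcal D_0$ disconnects $\mathcal S$ from the second layer, all out-neighbours of $\sigma(d)$ are in $\mathcal D$. The same holds for $i$. □

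### 5.2 A fixed cost ratio

**Theorem 4.** *For every fixed rational $\rho>1$ and every $\varepsilon\in(0,\rho-1)$, the cost $J^*$ is NP-hard to approximate within $\rho-\varepsilon$, even for two-layer networks.*

**Proof.** See Appendix B. □

Together with Proposition 2, this shows that the approximation threshold is exactly $\rho$.

### 5.3 A growing cost ratio and inaccessible nodes

The proof of Theorem 4 uses parallel repetition, and its instances do not have polynomial size when $\rho$ grows with the input. We therefore use a different construction, based on the following auxiliary graphs.

Fix integers $n,K\ge1$ and a prime $p$ with
$$2^{20}K^5\le p\le 2^{21}K^5. \tag{4}$$
Let $\mathbb P$ be the projective line over the field $\mathbb F_p$. It has $p+1$ points, one of which is $o:=[1:1]$. For each $r\in\mathbb F_p$ the matrices
$$A_0(r)=\begin{bmatrix}1&r\\0&1\end{bmatrix},\qquad A_1(r)=\begin{bmatrix}1&0\\r&1\end{bmatrix}$$
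act on $\mathbb P$ as permutations.

**Definition 3.** For $r,s\in\mathbb F_p$, the undirected multigraph $\Gamma(r,s)$ has the vertices $(t,\alpha,\alpha')$, with *level* $t\in\{0,\dots,n\}$ and $\alpha,\alpha'\in\mathbb P$. Its *origin* is $(0,o,o)$. For $t\ge1$ and $a\in\{0,1\}$, an edge of *stage* $t$ and *bit* $a$ joins
$$(t-1,\alpha,\alpha')\quad\text{and}\quad(t,A_a(r)\alpha,A_a(s)\alpha').$$
A *tag* is an element of $\{0,\dots,n\}\times\mathbb F_p\times\mathbb P$. The vertex $(t,\alpha,\alpha')$ of $\Gamma(r,s)$ carries the tags $(t,r,\alpha)$ and $(t,s,\alpha')$. For a set $\Lambda$ of tags, $\Gamma_\Lambda(r,s)$ is the subgraph induced by the vertices whose tags are both in $\Lambda$. □

A walk is *non-backtracking* if it never uses the same edge twice in succession. We call $(r,s)$ *good for $\Lambda$* if distinct non-backtracking walks from the origin in $\Gamma_\Lambda(r,s)$ have distinct end points. Equivalently, the origin is absent from $\Gamma_\Lambda(r,s)$ or its component is a tree.

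**Lemma 5.** *If $|\Lambda|\le Kp$, then at least half of the $p^2$ pairs $(r,s)$ are good for $\Lambda$.*

**Proof.** See Appendix C. □

A string of $n$ bits traces a path in each of the $p^2$ graphs, and together these paths use only $(n+1)p$ tags. By Lemma 5, even a budget of $Kp$ tags, with $K$ much larger than $n$, leaves at most one route to each vertex in at least half of the graphs. The end point then determines the route. This allows the clauses of a formula to be tested separately on one and the same truth assignment.

**Theorem 6.** *Fix a rational $\gamma\in(0,1/30)$ and $\varepsilon\in(0,1)$. For two-layer networks with $L$ nodes and cost ratio $\rho=\lceil L^\gamma\rceil$, the cost $J^*$ is NP-hard to approximate within $\rho^{1-\varepsilon}$. In the low-cost case of the reduction, the cost bound is met using first-layer nodes only.*

**Proof.** See Appendix D. □

**Corollary 7.** *Fix $\gamma\in(0,1/30)$. For two-layer graphs with $L$ nodes, the following quantities are NP-hard to approximate within $L^\gamma$:*

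- *(a) the least number of signals in an informative experiment, when only first-layer nodes can be excited;*
- *(b) the least value of $|\mathcal D|+1$ over the disconnecting sets that satisfy the condition of [1, Corollary 6], when exactly the first-layer nodes carry a signal.*

**Proof.** Apply Theorem 6 with $\gamma'\in(\gamma,1/30)$ and $\varepsilon$ such that $\gamma'(1-\varepsilon)\ge\gamma$. Forbidding the second layer preserves the low-cost case, and cannot lower the cost in the other case. This proves (a).

The quantities in (a) and (b) are equal. The starting nodes of the $|\mathcal D|+1$ paths form an informative set. Conversely, an informative set $\mathcal S$ gives through Proposition 1(c) a disconnecting set with $|\mathcal D|+1\le|\mathcal S|$. □

Whether any solution exists is decided by two maximum flows. The hardness in Corollary 7 therefore persists for instances that are known to have a solution.

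**Remark 2.** Several ingredients have precedents. Encoded or hashed assignments are used to create gaps in monotone minimization problems in [18,19]. Paths that pay for shared labels are studied in [20]. Fingerprinting group words by small matrices goes back to [21], and Step 2 of Appendix C is the usual Johnson-type bound on list sizes. The step that we believe to be new is Lemma 5, in which tags are paid for per parameter but tested per pair of parameters.

## 6 Implications for dynamic networks

### 6.1 Single module results

A two-layer network together with the node $w_j=y_j$ is an acyclic dynamic network with a single disturbance. Theorems 4 and 6 and Corollary 7 therefore apply to excitation design for the local direct method, already with a single-output predictor model.

For a general network and a fixed predictor model, the condition of [1, Proposition 9] again requires (c) for a subset of the usable external signals. These signals are now viewed as vertices, and $\mathcal N$ is the set of parametrized node inputs of $w_j$. The equivalence of (b), (c) and (d) is a statement about directed graphs. Proposition 2 thus gives the least number of added signals that meets this condition, provided that signals added on $\mathcal O$ have no parametrized link to $w_j$. For multi-output predictor models we do not claim that the condition is necessary.

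### 6.2 Discussion

The difficulty is caused by the step from the full predictor model to a single module.

**Proposition 8.** *In the setup of Section 3, allow arbitrary positive costs and inaccessible nodes. A cheapest set of added signals that is generically informative for all $G_{jk}$, $k\in\mathcal N$, is found in polynomial time whenever one exists.*

**Proof.** The requirement is that $F_{\mathcal N,\mathcal X\cup\mathcal R}$ has rank $|\mathcal N|$. So we need a minimum-weight basis among the accessible columns, modulo the span of the columns in $\mathcal X$. The matroid greedy algorithm finds one, and by (2) each rank is a maximum flow. □

This is a standard argument; see [9] for the corresponding problem in target controllability. The relaxation of [1] thus makes cheaper experiments possible, but makes the cheapest one hard to find.

A better estimator cannot avoid the lower bounds. If $\mathcal S$ is not informative, Appendix A gives two systems with different target modules and identical data.

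The bounds are worst-case statements and use many parametrized inputs. An inclusion-minimal allocation has at most $|\mathcal N|$ nodes, so enumeration takes polynomial time when $|\mathcal N|$ is bounded. The exponent $1/30$ is not claimed to be optimal. For Corollary 7 a factor $L$ is trivially achievable, and the best exponent in $[1/30,1]$ remains open.

## 7 Conclusions

For generic dynamics and unrestricted model order, the least number of signals for single module data-informativity is a difference of two path counts. When the costs of the nodes differ by a factor $\rho$, the corresponding design is within a factor $\rho$ of the optimum. Unless P = NP, this guarantee is optimal for every fixed $\rho$, and optimal in the exponent for $\rho=\lceil L^\gamma\rceil$ with $0<\gamma<1/30$. With inaccessible nodes, every efficient selection rule loses a power of the network size in the worst case. Better guarantees must rely on additional structure of the network or of the model set.

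## Appendix A. Proof of Proposition 1

*(a) ⇔ (b).* Let $\Delta$ be the row of errors $G^0_{jk}-G_{jk}$, $k\in\mathcal N$. Since $u$ and $e$ are independent, the criterion is minimal exactly when $H=H^0$ and $\Delta u_{\mathcal N}$ has zero power. The latter means that $\Delta F_{\mathcal N\mathcal S}=0$.

Every rational solution $\Delta$ becomes stable and strictly proper after multiplication by a suitable nonzero scalar function. It then defines a second system that produces the same data. So the data are informative if and only if row $i$ of $F_{\mathcal N\mathcal S}$ is not in the span of the other rows. By (2) this is (b).

*(b) ⇒ (c) and (d).* Put $k=b(\mathcal S,\mathcal N\setminus\{i\})$. By Menger's theorem, some set $\mathcal D$ with $k$ nodes disconnects $\mathcal S$ from $\mathcal N\setminus\{i\}$. Take $k+1$ disjoint paths from $\mathcal S$ to $\mathcal N$. Exactly one of them ends in $i$. The other $k$ each contain one node of $\mathcal D$, so the path to $i$ avoids $\mathcal D$.

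Hence $i\notin\mathcal D$. Also, $\mathcal D$ disconnects $i$ from $\mathcal N\setminus\{i\}$, since otherwise the path to $i$ could be continued to $\mathcal N\setminus\{i\}$ while avoiding $\mathcal D$. Truncating the other paths at $\mathcal D$ gives (c). Finally, $\mathcal D\cup\{i\}$ disconnects $\mathcal S\cup\mathcal O$ from $\mathcal N$. So $b(\mathcal S\cup\mathcal O,\mathcal N)\le k+1$, which gives (d).

*(c) ⇒ (b).* The paths in (c) meet $\mathcal D$ only in their end points. Take a maximum family of disjoint paths from $\mathcal S$ to $\mathcal N\setminus\{i\}$, and keep of each path the tail that starts at its last node in $\mathcal D$. A tail cannot meet a path from (c) outside $\mathcal D$, since $\mathcal D$ disconnects $\mathcal S$ from $\mathcal N\setminus\{i\}$.

Join each tail to the path from (c) that ends at its first node, and add the path to $i$. This gives $b(\mathcal S,\mathcal N\setminus\{i\})+1$ disjoint paths to $\mathcal N$. There cannot be more, as at most one path ends in $i$.

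*(d) ⇒ (a).* Column $i$ of the identity $F(I-P)=I$ shows that the $i$-th unit vector is in the column span of $F_{\mathcal N\mathcal O}$. By (d) and (2) it is in the column span of $F_{\mathcal N\mathcal S}$. So $\Delta F_{\mathcal N\mathcal S}=0$ implies $\Delta_i=0$. □

## Appendix B. Proof of Theorem 4

A *label cover* instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a relation $C_{vv'}\subseteq\Sigma^2$ for every edge $vv'$. A labelling of the vertices satisfies an edge if its pair of labels is in the relation. We use the following consequence of the PCP theorem [16] and the parallel repetition theorem [17].

> For every $\eta>0$ there is an alphabet for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which no labelling satisfies more than $\eta|E|$ edges.

Choose an integer $h>2$ with $\rho(h-2)/(h+3)>\rho-\varepsilon$, and put $\eta=\rho^{-2}h^{-5}$.

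*The network.* The second layer has $h$ *test nodes* for every edge. It also has a *block* of $\deg(v)$ nodes for every vertex $v$ and label $\lambda$. The first layer consists of:

- node $i$, linked to all test nodes;
- for every test node of an edge $vv'$ and every $(\lambda,\lambda')\in C_{vv'}$, a node linked to that test node and to all nodes of the blocks $(v,\lambda)$ and $(v',\lambda')$;
- for every block node, a private node linked only to it.

*Satisfiable instances.* Let $\mathcal D$ consist of the test nodes and the blocks of a satisfying labelling. Map each test node to its first-layer node for that labelling, and each block node to its private node. This cover has no direct nodes. So $J^*\le1+(h+2)|E|\le(h+3)|E|$.

*Instances of value at most $\eta$.* We show that every cover costs at least $\rho(h-2)|E|$. We may assume that $|\mathcal D|\le\rho h|E|$. Let $\Lambda_v$ be the set of labels $\lambda$ whose block $(v,\lambda)$ is contained in $\mathcal D$. Then
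$$\sum_{vv'\in E}\big(|\Lambda_v|+|\Lambda_{v'}|\big)=\sum_v\deg(v)|\Lambda_v|\le\rho h|E|.$$
So at most $|E|/h$ edges have $|\Lambda_v|+|\Lambda_{v'}|>\rho h^2$.

Call an edge *served* if $C_{vv'}$ meets $\Lambda_v\times\Lambda_{v'}$. As in the standard decoding argument, label the vertices independently and uniformly from their sets $\Lambda_v$, using any label if the set is empty. A served edge with $|\Lambda_v|+|\Lambda_{v'}|\le\rho h^2$ is satisfied with probability at least $\rho^{-2}h^{-4}$. There are therefore at most $\eta\rho^2h^4|E|=|E|/h$ such edges.

It follows that at least $(1-2/h)|E|$ edges are not served. All $h$ test nodes of such an edge must be direct. So the cost is at least $\rho(h-2)|E|$, which exceeds $(\rho-\varepsilon)(h+3)|E|$. □

## Appendix C. Proof of Lemma 5

Put $\delta=1/(32K)$ and $M=128K^2$. With (4) this gives
$$M\delta=4K,\qquad M\delta^2=\tfrac18,\qquad \delta p\ge2M^2,\qquad 2M^4/p^2\le2^{-11}. \tag{5}$$

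A *step* is a pair $(a,+)$ or $(a,-)$ with $a\in\{0,1\}$. It moves one level up or down along an edge with bit $a$. A *word* is a finite sequence of steps that starts at level $0$, stays within the levels $0,\dots,n$, and never has $(a,+)$ and $(a,-)$ next to each other. The matrices $A_a(r)$ act as permutations. So for every $(r,s)$, the words correspond one-to-one to the non-backtracking walks from the origin in $\Gamma(r,s)$.

For a word $w$, let $|w|$ be its length and $t_w$ its final level. Let $W_w(r)$ be the product of the matrices $A_a(r)^{\pm1}$ of its steps, with later steps on the left. Put $\alpha_w(r)=W_w(r)\,o$. The walk of $w$ in $\Gamma(r,s)$ ends in $(t_w,\alpha_w(r),\alpha_w(s))$.

**Step 1: distinct words rarely collide.** Let $w\ne w'$ and $|w|+|w'|<p$. We claim that
$$\#\{r\in\mathbb F_p:\alpha_w(r)=\alpha_{w'}(r)\}\le|w|+|w'|. \tag{6}$$

The two words are distinct reduced words in a free group on two generators. After cancellation, $W_w^{-1}W_{w'}$ is therefore a product of $l$ factors $A_a(r)^k$, with $1\le l\le|w|+|w'|$. In this product the bits $a$ alternate, and each exponent satisfies $0<|k|<p$.

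Treat $r$ as an indeterminate, and apply the factors one by one to the vector $(f,g)=(1,1)$. They act by
$$A_0(r)^k:(f,g)\mapsto(f+krg,\;g),\qquad A_1(r)^k:(f,g)\mapsto(f,\;g+krf),$$
with $k\ne0$ in $\mathbb F_p$. By induction, after $l'\ge1$ factors the coordinate that was just changed has degree $l'$, and the other has degree $l'-1$. At the end, $f-g$ is thus a nonzero polynomial of degree $l$. We have $\alpha_w(r)=\alpha_{w'}(r)$ exactly when $f(r)=g(r)$. This proves (6).

**Step 2: few words are heavy along their whole length.** Associate with $w$ the $p$ tags $(t_w,r,\alpha_w(r))$, $r\in\mathbb F_p$. Let $\pi(w)$ be the fraction of them that lie in $\Lambda$. Call $w$ *heavy* if $\pi(w)\ge\delta$. Let $\mathcal C$ be the set of words all of whose prefixes are heavy, including the empty prefix and the word itself. The set $\mathcal C$ depends on $\Lambda$, but not on $(r,s)$.

We claim that $|\mathcal C|<M$. Otherwise $\mathcal C$ contains a prefix-closed set of exactly $M$ words, and these have length less than $M$. Each of them has at least $\delta p$ tags in $\Lambda$. By (6), any two of them share at most $2M$ tags. Inclusion–exclusion and (5) give
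$$|\Lambda|\ge M\delta p-\binom M2\,2M\ge M\delta p-M^3\ge\tfrac12M\delta p=2Kp.$$
This contradicts $|\Lambda|\le Kp$. So $|\mathcal C|<M$, and all words in $\mathcal C$ have length less than $M$.

**Step 3: a random pair is good.** Let $\partial\mathcal C$ be the set of words outside $\mathcal C$ whose proper prefixes are all in $\mathcal C$. No word in $\partial\mathcal C$ is heavy. A word has at most three one-step extensions, so $|\partial\mathcal C|\le\max\{1,3|\mathcal C|\}\le3M$.

Choose $r$ and $s$ independently and uniformly, and consider two events.

1. Some word of $\partial\mathcal C$ ends in a vertex of $\Gamma_\Lambda(r,s)$. For a given word $w$ this has probability $\pi(w)^2<\delta^2$. So the event has probability at most $3M\delta^2=3/8$.
2. Two distinct words of $\mathcal C$ end in the same vertex. By (6) this has probability at most $\binom M2(2M/p)^2\le2^{-11}$.

With probability greater than $1/2$, neither event occurs. Fix such a pair, and consider a non-backtracking walk from the origin in $\Gamma_\Lambda(r,s)$. Its word is in $\mathcal C$. Otherwise its shortest prefix outside $\mathcal C$ would lie in $\partial\mathcal C$ and cause the first event. Since the second event does not occur, distinct such walks have distinct end points. So $(r,s)$ is good. □

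## Appendix D. Proof of Theorem 6

Let $\varphi$ be a 3-SAT formula with variables $\xi_1,\dots,\xi_n$ and $m$ clauses, where $n,m\ge1$. Put $\nu=(m+1)(n+2)$, so that $\nu\ge6$. Take $\rho=K=\nu^C$, where the integer $C$ depends only on $\gamma$ and $\varepsilon$ and is fixed in Step 4. A prime $p$ satisfying (4) exists by Bertrand's postulate, and is found in polynomial time by trial division.

**Step 1: the network.** For a literal $\ell$ that requires $\xi_t=a$, let $\Gamma^\ell(r,s)$ be $\Gamma(r,s)$ without the edges of stage $t$ and bit $1-a$. Below, $(r,s)$ ranges over $\mathbb F_p^2$, $g$ over $\mathbb P\times\mathbb P$, $c$ over the clauses, and $\ell$ over the literals of $c$.

The second layer consists of:

- a *pair node* $\langle r,s\rangle$ for every $(r,s)$;
- a *clause node* $\langle r,s,g,c\rangle$ for every $(r,s,g,c)$;
- the vertices of a separate *copy* of $\Gamma^\ell(r,s)$ for every $(r,s,g,c,\ell)$;
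- a *block* of $p$ nodes for every tag.

Each node of the first three kinds *belongs to* one pair $(r,s)$. The blocks are shared by all pairs. The first layer and its links are as follows.

| First-layer node | One for every | Out-neighbours |
|---|---|---|
| target input $i$ | (single node) | all pair nodes |
| choice node | $(r,s,g)$ | $\langle r,s\rangle$, and $\langle r,s,g,c\rangle$ for all $c$ |
| literal node | $(r,s,g,c,\ell)$ | $\langle r,s,g,c\rangle$ and the origin of the copy |
| edge node | edge of a copy | both end vertices, and all nodes in the blocks of their tags |
| end node | $(r,s,g,c,\ell)$ | the vertex $(n,g)$ of the copy |
| private node | block node | that block node |

There are at most $3mp^2(p+1)^2$ copies, and each accounts for $O(np^2)$ nodes. There are $(n+1)p^2(p+1)$ block nodes. The total number of nodes is therefore $O(mnp^6)$. By (4) it is at most $c_0\nu K^{30}$, for an absolute constant $c_0$.

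**Step 2: if $\varphi$ is satisfiable, then $J^*\le2\nu p^2$.** Let $\xi$ be a satisfying assignment. Define $\alpha_0(r)=o$ and $\alpha_t(r)=A_{\xi_t}(r)\alpha_{t-1}(r)$. For each pair $(r,s)$ take $g=(\alpha_n(r),\alpha_n(s))$, and for each clause $c$ take a true literal $\ell$. The corresponding copy contains the path with bits $\xi_1,\dots,\xi_n$ through the vertices $(t,\alpha_t(r),\alpha_t(s))$.

Define $\mathcal D$ and $\sigma$ by including the following nodes:

- every pair node, mapped to the choice node of the selected $g$;
- the clause nodes of the selected $g$, mapped to the selected literal nodes;
- the vertices of the selected paths, each mapped to the edge node of the next edge, and the last one to the end node;
- the nodes in the blocks of the $(n+1)p$ tags $(t,r,\alpha_t(r))$, mapped to their private nodes.

The map $\sigma$ is injective, and all out-neighbours of $i$ and of the nodes in its image are in $\mathcal D$. So this is a cover without direct nodes. Its size is
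$$|\mathcal D|=p^2+mp^2+m(n+1)p^2+(n+1)p^2=\nu p^2.$$
By Lemma 3 it gives an allocation of first-layer nodes with cost $1+\nu p^2\le2\nu p^2$.

**Step 3: if $\varphi$ is unsatisfiable, then $J^*\ge Kp^2/2$.** Consider any cover. If $|\mathcal D|>Kp^2$, the bound follows from (3). Otherwise, let $\Lambda$ be the set of tags whose blocks are contained in $\mathcal D$. Then $|\Lambda|\le Kp$, and by Lemma 5 at least $p^2/2$ pairs are good for $\Lambda$.

We show that some direct node belongs to every good pair. Each direct node costs $\rho=K$, so this proves the bound.

Suppose that $(r,s)$ is good and that no direct node belongs to it. The node $\langle r,s\rangle$ is in $\mathcal D$, being an out-neighbour of $i$. Its image is not $i$, so it is the choice node of some $g$. Hence $\langle r,s,g,c\rangle\in\mathcal D$ for every clause $c$.

Fix $c$. The choice node is already used, so $\sigma\langle r,s,g,c\rangle$ is the literal node of some literal $\ell_c$ of $c$. Hence the origin $v_0$ of the corresponding copy is in $\mathcal D$. The literal node is now used too. So every vertex of this copy that lies in $\mathcal D$ is mapped to an edge node or to the end node.

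Define a walk in the copy as follows. If $\sigma(v_k)$ is an edge node, traverse that edge and call its other end $v_{k+1}$. This vertex is an out-neighbour of $\sigma(v_k)$, so it is in $\mathcal D$. If $\sigma(v_k)$ is the end node, stop; in that case $v_k=(n,g)$. Since $n\ge1$, the walk has at least one edge. It has two further properties.

- It is non-backtracking, because $v_k\ne v_{k+1}$ and $\sigma$ is injective.
- Viewed in $\Gamma(r,s)$, it lies in $\Gamma_\Lambda(r,s)$, because the blocks of the tags of $v_k$ and $v_{k+1}$ consist of out-neighbours of $\sigma(v_k)$.

Since $(r,s)$ is good, the walk cannot visit a vertex twice. It therefore stops, and it does so in $(n,g)$.

We have obtained, for every clause $c$, a non-backtracking walk in $\Gamma_\Lambda(r,s)$ from the origin to the same vertex $(n,g)$. Since $(r,s)$ is good, these walks are all equal. The common walk runs from level $0$ to level $n$, so it has an edge of every stage $t$. Let $\xi_t$ be the bit of its first edge of stage $t$. For every $c$ the walk lies in $\Gamma^{\ell_c}(r,s)$, so $\xi$ satisfies $\ell_c$. Thus $\xi$ satisfies $\varphi$, a contradiction.

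**Step 4: the parameters.** Since $1/\gamma>30$, we can choose $C$ such that $C\varepsilon\ge2$ and $c_0\nu K^{30}\le K^{1/\gamma}$ for all $\nu\ge6$. Add isolated first-layer nodes until $L=\lfloor K^{1/\gamma}\rfloor$. This does not change $J^*$. From $L^\gamma\le K<(L+1)^\gamma\le L^\gamma+1$ we obtain $\rho=K=\lceil L^\gamma\rceil$.

The network has size polynomial in $\nu$ and is constructed in polynomial time. Put $J=2\nu p^2$. A satisfiable formula gives $J^*\le J$. An unsatisfiable formula gives
$$J^*\ge\frac{K}{4\nu}\,J>\rho^{1-\varepsilon}J,$$
because $K^\varepsilon\ge\nu^2>4\nu$. □
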